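# THE NUMBER OF DATABASES NEEDED FOR A DIFFERENTIALLY PRIVATE AGGREGATE OF LINEAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $K$ database owners trains a linear classifier in $\mathbb R^d$ by any method. An aggregator sees these classifiers and no data. It publishes one classifier that is $(\varepsilon,\delta)$-differentially private with respect to each of them.

We determine how large $K$ must be, up to factors polylogarithmic in $1/\gamma$, when local errors are counted at a margin $\gamma\le d^{-2}$, $\varepsilon\le1$ and $\delta\le(\varepsilon/d)^6$. Put $R=\min\{d,\log(1/\delta)\}$.

Reproducing each unanimous prediction with probability $3/4$ takes $dR/\varepsilon$ owners. A new polynomial-time weighted average attains this. Keeping the expected error below a fixed multiple $A\ge3$ of the owners' average error, plus $1/4$, takes $d\sqrt{dR}/\varepsilon$ owners. Here the lower bound is new, and the upper bound follows from known query-release algorithms. Under pure privacy both numbers equal $d^2/\varepsilon$.

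## FIELD OF THE WORK

This work concerns differential privacy across several databases, and in particular the number of locally trained classifiers from which an accurate private classifier can be formed.

## BACKGROUND OF THE WORK

The patent [1] and its companion paper [2] let several owners build one classifier without pooling their records. Each owner fits a regularized logistic regression, the weight vectors are averaged, and Laplace noise is added. Privacy rests on the training rule, under which one record moves a solution only slightly. Later work on averaging also relies on this stability [3].

An owner may instead use an arbitrary training rule. One record can then change its classifier completely, so the whole classifier must be protected, as in sample-and-aggregate [4]. Plain averaging now needs noise of scale $1/(K\varepsilon)$ in every direction. A prediction with margin $\gamma$ survives only if $K\gtrsim1/(\gamma\varepsilon)$, which is exponential in the number of bits of precision. Voting avoids this problem, but turning votes into a published classifier normally uses public unlabeled data [5, 6, 7] or synthetic substitutes for it [8].

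Two lines of work give guarantees without such data.

The first is query release [9, 10], which can estimate the vote at every input. Lower bounds are known when all queries must be answered simultaneously [11]. They do not settle the present question. A classifier need only be right on most inputs from one distribution, and only where the vote is lopsided.

The second seeks a point in the convex hull of the weight vectors, since such a point reproduces every unanimous prediction. On a grid, Beimel et al. [12] find one privately from about $d^{2.5}$ points, with a very mild dependence on the grid size. Their lower bounds are linear in $d$. Kaplan et al. [13] give a polynomial-time method that uses polynomially many points.

It remains to determine how many owners are needed to aggregate linear classifiers privately.

## SUMMARY OF THE RESULTS

Let $d$ be large, $\gamma\le d^{-2}$, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^6$. Appendix A proves the following bounds.

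| Requirement | Owners necessary | Owners sufficient |
|---|---|---|
| Each unanimous margin-$\gamma$ prediction is reproduced with probability $3/4$ | $\Omega(dR/\varepsilon)$ | $O(dR\log^4(1/\gamma)/\varepsilon)$, in polynomial time |
| Expected error is at most $A$ times the average margin-$\gamma$ error, plus $1/4$ | $\Omega\big(d\sqrt{dR}/(A\varepsilon\log^6d)\big)$ | $O(d\sqrt{dR}\log^2(1/\gamma)/\varepsilon)$ for $A\ge3$, in exponential time |

The lower bounds allow any output classifier, linear or not, and unlimited computation.

The polynomial-time method remains an average plus noise. It reduces the weight of any classifier that the others cannot hide, and it shapes the noise like the weighted classifiers. The weights are a capped, regularized form of Lewis weights, and we borrow the contraction and monotonicity arguments of Cohen and Peng [14]. Leverage-based weights and covariance-shaped noise appear in private mean estimation for well-concentrated data [15, 16]. Our weights are stable on every input, so no test of the data is needed.

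The lower bounds split the owners into $d/4$ groups. We show that unless some group is large enough to disclose its own direction privately, the published classifier is no better than a guess. The proof combines fingerprinting [11], the duplication of records from [17], and the moment matching and Hermite correlation bound of [18].

### Definitions

A "local classifier" is a vector $w$ in the unit ball of $\mathbb R^d$. An "example" is a pair $(x,y)$ with $\|x\|\le1$ and $y=\pm1$. The vector $w$ "fails" on the example if $y\langle w,x\rangle<\gamma$.

If weights and features are integers of absolute value at most $2^b$, then after scaling one may take $\gamma=4^{-b}/d$. Failure then means an ordinary error or a tie.

An "aggregator" is a randomized map from $(w_1,\dots,w_K)$ to a classifier $h$ with values $\pm1$, where $h(x)$ is jointly measurable in $(h,x)$. It is "$(\varepsilon,\delta)$-private" if
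$$\Pr[h\in S]\le e^\varepsilon\Pr[h'\in S]+\delta$$
for every event $S$, whenever $h$ and $h'$ are the outputs on lists that differ in one entry.

An aggregator is "$(A,\beta)$-accurate" if, for every list and every example,
$$\Pr[h(x)\ne y]\le A\cdot\frac{\#\{j:w_j\text{ fails on }(x,y)\}}K+\beta.$$
Equivalently, under every distribution of examples, its expected error is at most $A$ times the average local failure rate, plus $\beta$.

An aggregator is "$\beta$-consistent" if $\Pr[h(x)\neq y]\le\beta$ whenever no $w_j$ fails. Accuracy with any finite $A$ implies consistency.

Logarithms are natural unless marked otherwise. We write $R=\min\{d,\log(1/\delta)\}$, with $R=d$ when $\delta=0$, and $\Lambda=\log(d/(\gamma\beta))$.

## DETAILED DESCRIPTION OF THE METHOD

### Parameters

Let $0<\varepsilon\le1$, $0\le\delta\le1/3$ and $0<\gamma,\beta\le1/2$. Let $\mathcal G$ be the grid $\frac{\gamma}{4\sqrt d}\mathbb Z^d\cap[-2,2]^d$. Set
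$$D=d+1,\qquad \lambda=\gamma^2\beta,\qquad L=\min\{\log(10/\delta),\ \log(40|\mathcal G|/\beta)\}.$$
For a positive integer $n$, put
$$p=\frac1{\log(2n/\lambda)},\qquad T=\sqrt{8\log(8n/\beta)},\qquad \tau=\frac{2D}n .$$
Fix $n$ as the least positive integer for which
$$\tau\le\frac{p^2}{6400\,T^2L}.\tag{1}$$
Since $\log|\mathcal G|=O(d\Lambda)$, we have $L=O(R\Lambda)$ and $n=O(dR\Lambda^4)$.

### Determining the Weights

Let $\phi(\ell)=\min\{1,(\tau/\ell)^{1-p}\}$. For vectors $z_j=(w_j,1)\in\mathbb R^D$, define a map on positive definite matrices by
$$F(Q)=\lambda I+\sum_j\phi(z_j^\top Q^{-1}z_j)\,z_jz_j^\top.\tag{2}$$
Let $Q$ be its fixed point. Put $\ell_j=z_j^\top Q^{-1}z_j$, and give classifier $j$ the weight $u_j=\sqrt{\phi(\ell_j)}$.

### Determining the Aggregate Classifier

Suppose that $K\ge2n/\varepsilon$.

1. Select $n$ owners uniformly without replacement.
2. Compute their weights by iterating (2) from $\lambda I$.
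3. With independent $g_j\sim N(0,1)$ and $g_0\sim N(0,I_D)$, form
$$Y=\sum_{j=1}^nu_j(T+g_j)z_j+\sqrt\lambda\,g_0.\tag{3}$$
4. Divide the first $d$ coordinates of $Y$ by the last, and let $\hat w$ be the nearest point of $\mathcal G$.
5. With probability $\beta/2$, replace $\hat w$ by a uniform point of $\mathcal G$. Publish $h(x)=\operatorname{sign}\langle\hat w,x\rangle$.

The replacement in step 5 is the standard device for turning a very small $\delta$ into zero.

### Secure Computation

Only $\hat w$ is released. The selection, the weights and the noise stay secret. As in [1], the steps may be run under secure multiparty computation, and their cost does not depend on the sizes of the databases. We measure running time in real arithmetic operations and Gaussian draws.

## EFFECT OF THE RESULTS

The method needs a number of owners that is polylogarithmic in $1/\gamma$, where plain averaging needs a linear number. In the stated range, its dependence on $d$, $\varepsilon$ and $\delta$ is optimal up to logarithmic factors.

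The results also show the value of public data. If the distribution of $x$ is public, average-error query release [19, 20] gives constant $A$ and $\beta$ with about $\sqrt{dR}/\varepsilon$ owners. Without it, about $d$ times as many are necessary.

The lower bounds concern aggregators that must accept arbitrary local classifiers. They do not restrict schemes such as [1] that prescribe the training rule and protect single records. We do not determine the optimal $K$ for all growing values of $A$ when $R\ll d$. We also leave open whether a constant $A$ is attainable in polynomial time.

## APPENDIX A

### Proof of Differential Privacy

**Lemma 1.** *For any list of at most $n$ vectors, $F$ has a unique positive definite fixed point $Q$. The iterates $Q_i$ from $Q_0=\lambda I$ satisfy*
$$Q_i\preceq Q\preceq e^{\kappa_i}Q_i,\qquad\kappa_i=(1-p)^i\log(1+2n/\lambda).$$
*Appending a vector to the list can only increase $Q$.*

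*Proof.* The map $F$ is continuous and monotone in the semidefinite order. It satisfies $F(\alpha Q)\preceq\alpha^{1-p}F(Q)$ for $\alpha\ge1$. The iterates increase and are bounded by $(\lambda+2n)I$, so they converge to a fixed point.

If $Q\preceq\alpha Q_i$, then $Q\preceq\alpha^{1-p}Q_{i+1}$, which gives the rate. The same inequality applied to two fixed points gives uniqueness. Appending a vector increases $F$, and hence every iterate. ∎

Let $\psi(\ell)=\ell\phi(\ell)=\min\{\ell,\tau(\ell/\tau)^p\}$. Multiplying $Q=F(Q)$ by $Q^{-1}$ and taking traces gives
$$D=\lambda\operatorname{tr}Q^{-1}+\sum_j\psi(\ell_j).\tag{4}$$
Since $\ell_j\le2/\lambda$ and $\tau\ge1/n$, the choice of $p$ gives
$$\psi(\ell_j)\le e\tau\ \text{ for all } j,\qquad\psi(\ell_j)\ge\tau\ \text{ if }\ell_j>\tau.\tag{5}$$
With exact weights, $Y\sim N(\mu,Q)$, where $\mu=T\sum_ju_jz_j$. The next lemma shows that both parameters are stable.

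**Lemma 2.** *Append a vector $z_*$ to a list of $n-1$ vectors, and mark the new quantities with primes. Let $\eta=e\tau/p$. Then $Q\preceq Q'$ and*
$$\operatorname{tr}(I-Q'^{-1}Q)\le\eta,\qquad\|Q'^{-1/2}(\mu'-\mu)\|\le5T\sqrt\tau/p.$$

*Proof.* Lemma 1 gives $Q\preceq Q'$, so $\ell_j'\le\ell_j$ for each old index $j$. Subtracting the two instances of (4) gives
$$\lambda\operatorname{tr}(Q^{-1}-Q'^{-1})+\sum_j\big(\psi(\ell_j)-\psi(\ell_j')\big)=\psi(\ell_*')\le e\tau.$$
The function $\psi$ is concave, and its left derivative at $\ell$ is at least $p\phi(\ell)$. Thus $\psi(\ell_j)-\psi(\ell'_j)\ge p\,\phi(\ell_j)(\ell_j-\ell_j')$. Expanding $Q$ by (2),
$$\operatorname{tr}\big((Q^{-1}-Q'^{-1})Q\big)=\lambda\operatorname{tr}(Q^{-1}-Q'^{-1})+\sum_j\phi(\ell_j)(\ell_j-\ell_j')\le\eta.\tag{6}$$
This proves the first bound. It implies $Q\succeq(1-\eta)Q'$, so $\rho_j:=1-\ell_j'/\ell_j$ lies in $[0,\eta]$. By (1), $\eta\le1/2$.

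Write $u_j'=(1+b_j)u_j$. If $\ell_j\le\tau$, then $b_j=0$. Otherwise $0\le b_j\le(1-\rho_j)^{-1/2}-1\le\rho_j$. By (5) and (6),
$$\tau\sum_{\ell_j>\tau}\rho_j\le\sum_j\psi(\ell_j)\rho_j\le\eta.$$
Hence $\|b\|^2\le\eta^2/\tau$.

The matrix $Z$ with columns $u_jz_j$ satisfies $ZZ^\top\preceq Q'$, so $\|Q'^{-1/2}Zb\|\le\|b\|\le e\sqrt\tau/p$. The new vector satisfies $\|Q'^{-1/2}u'_*z_*\|=\sqrt{\psi(\ell'_*)}\le\sqrt{e\tau}$. Since $\mu'-\mu=T(Zb+u_*'z_*)$, the second bound follows. ∎

We use the following subsampling bound [21]. Running a $(1,\delta)$-private algorithm on a uniform $n$-subset of $K$ inputs is $\big(\log(1+(e-1)n/K),\ \delta n/K\big)$-private.

**Theorem 1.** *If $K\ge2n/\varepsilon$, the method is $(\varepsilon,\delta)$-private. It runs in time polynomial in $K$, $d$ and $\Lambda$.*

*Proof.* Call two laws *close* if they satisfy the privacy inequality in both directions with parameters $(1/8,e^{-L})$. First take exact weights and the two lists of Lemma 2.

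*Change of covariance.* Choose coordinates in which $\mu=0$, $Q=I$ and $Q'=\operatorname{diag}(\sigma_i^2)$. Then $\sigma_i\ge1$ and $\sum_i(\sigma_i^2-1)\le2\eta$. The log density ratio of $N(\mu,Q)$ to $N(\mu,Q')$ is everywhere at most $\sum_i\log\sigma_i\le\eta$.

Under $N(\mu,Q')$, the reverse log ratio is at most $V=\frac12\sum_i(\sigma_i^2-1)g_i^2$, with $g_i$ standard normal. Jensen's inequality gives $\mathbb Ee^{V/(4\eta)}\le\mathbb Ee^{g_1^2/4}=\sqrt2$. Therefore $V\le8\eta L$ except with probability $e^{-L}$. By (1), $8\eta L\le1/8$, so these two laws are close.

*Change of mean.* By Lemma 2 and (1), the means of $N(\mu,Q')$ and $N(\mu',Q')$ are at Mahalanobis distance $\Delta\le1/(16\sqrt L)$. In either direction, the log ratio is at most $\Delta^2/2+\Delta\sqrt{2L}\le1/8$ except with probability $e^{-L}$. These laws are also close.

Replacing a vector consists of a deletion and an insertion, so it takes four such steps. Thus $Y$ is $(1/2,5e^{-L})$-private.

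*Finite iteration.* After $i$ iterations, the weights are within factors $e^{\pm\kappa_i}$ of the exact weights. The law of $Y$ is then within total variation distance $O(\kappa_i(T\sqrt n+D))$ of the exact law. We use a fixed number of iterations, of order $(L+\Lambda)/p$, that makes this distance at most $\min\{e^{-L},\beta/8\}$. Steps 2–5 are then $(1/2,10e^{-L})$-private.

If $L=\log(10/\delta)$, these steps are $(1,\delta)$-private. Otherwise $10e^{-L}=\beta/(4|\mathcal G|)$, which by step 5 is at most half the probability of any grid point. All probability ratios are then at most $e^{1/2}+1/2<e$, so the steps are $(1,0)$-private. The subsampling bound completes the proof. ∎

### Analysis of Excess Error

**Theorem 2.** *For every selection in step 1, with probability at least $1-\beta$ the vector $\hat w$ is within distance $\gamma/4$ of the convex hull of the selected classifiers. Consequently, the method is $(n,\beta)$-accurate and $\beta$-consistent. It requires $O(dR\Lambda^4/\varepsilon)$ owners.*

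*Proof.* We may use exact weights at a cost of $\beta/8$ in probability. By (4) and (5), at most $D/\tau=n/2$ weights differ from $1$.

Except with probability $2ne^{-T^2/8}=\beta/4$, every $|g_j|$ with $j\ge1$ is at most $T/2$. The coefficients in (3) are then positive, and their sum $S$ is at least $nT/4\ge n/2$. Except with probability $\beta/8$, we also have $\|g_0\|^2\le8D/\beta$.

On these events, $Y/S$ differs from a vector $(\bar w,1)$, with $\bar w$ in the convex hull, by at most $2\gamma\sqrt{8D}/n\le\gamma/100$. The quotient in step 4 is therefore within $\gamma/8$ of $\bar w$. Rounding adds at most $\gamma/8$. Step 5 intervenes with probability $\beta/2$. This proves the first assertion.

If a fraction $\theta$ of the owners fail on $(x,y)$, then none of them is selected with probability at least $1-n\theta$. In that case, on the event above, $y\langle\hat w,x\rangle\ge3\gamma/4>0$. ∎

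For a constant factor we use two known results, due to [9] and [10] and presented in [22, Chapter 4]. Given $K$ records from a finite set $\mathcal U$, a finite family $\mathcal Q$ of fractional counting queries can be answered to within $1/10$, simultaneously with probability $1-\beta$, provided that

- $K\ge O\big(\log|\mathcal U|\,\log(|\mathcal Q|/\beta)/\varepsilon\big)$, under $(\varepsilon,0)$-privacy; or
- $K\ge O\big(\sqrt{\log|\mathcal U|\log(1/\delta)}\,\log(|\mathcal Q|\log|\mathcal U|/\beta)/\varepsilon\big)$, under $(\varepsilon,\delta)$-privacy.

**Theorem 3.** *There is an $(\varepsilon,\delta)$-private, $(3,\beta)$-accurate aggregator for $O(d\sqrt{dR}\,\Lambda^2/\varepsilon)$ owners.*

*Proof.* Round classifiers and inputs to a $\gamma/4$-net of the unit ball with at most $(9/\gamma)^d$ points. This preserves the sign of every prediction with margin $\gamma$. For each net point $x$, release the fraction of rounded classifiers with $\langle w,x\rangle>0$, using the cheaper of the two algorithms. Predict $+1$ when the answer exceeds $1/2$. If all answers are accurate, a wrong prediction requires at least $2/5$ of the owners to fail. ∎

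### Lower Bounds on the Number of Databases

**Theorem 4.** *Let $d$ exceed an absolute constant, and let $\gamma\le d^{-2}$, $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^6$. Consider any $(\varepsilon,\delta)$-private aggregator.*

1. *If it is $1/4$-consistent, then $K=\Omega(dR/\varepsilon)$.*
2. *If it is $(A,1/4)$-accurate with $A\ge1$, then $K=\Omega\big(d\sqrt{dR}/(A\varepsilon\log^6d)\big)$.*

Both parts use one construction. Note that $R\ge6\log d$. Set
$$k=\lfloor d/4\rfloor,\qquad r=\lceil4\log_2d\rceil,\qquad m=\Big\lfloor\frac R{100\varepsilon}\Big\rfloor,\qquad a=\frac\theta{6r^5},$$
and choose the remaining parameters as follows.

- **Part 1:** $\theta=1/(100d)$, $s=0$ and $t=1$.
- **Part 2:** $\theta=1/(100A)$, $s=a/(24\sqrt{\log d})$ and $t=\lfloor s\sqrt{d/R}/32\rfloor$.

If $A>d$ or $t=0$, part 2 follows from part 1, so we exclude these cases. In particular, $\theta\ge1/(100d)$ throughout. In each part, $ktm$ is at least a constant times the claimed bound. We suppose that $K\le ktm$ and derive a contradiction.

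The first lemma supplies two distributions with opposite majority signs and equal low moments. The Legendre correction follows [18].

**Lemma 3.** *There is a distribution $\nu_+$ on $[-1/r,1/r]$, with density at most $2/a$, such that $\nu_+([a,2a])\ge1-\theta$. Its moments of degree at most $r$ equal those of its reflection $\nu_-$.*

*Proof.* Let $U$ be uniform on $[ra,2ra]$, and let $P_l$ be the Legendre polynomials. Define
$$q=-\frac{1-\theta}\theta\sum_{l\le r,\ l\text{ odd}}(2l+1)\,\mathbb E[P_l(U)]\,P_l.$$
On $[-1,1]$ we have $|P_l|\le1$ and $|P_l'|\le l^2$, and $P_l(0)=0$ for odd $l$. Hence $|q|\le6ar^5/\theta=1$.

Mix the law of $U$, with weight $1-\theta$, and the probability density $(1+q)/2$ on $[-1,1]$, with weight $\theta$. By orthogonality, every odd $P_l$ with $l\le r$ has mean zero under the mixture. Even moments are unchanged by reflection. Scaling by $1/r$ gives $\nu_+$, whose density is at most $1/a+\theta r\le2/a$. ∎

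**The local classifiers.** Draw independent standard Gaussian vectors $c_b$ and $\xi_{b,i}$ in $\mathbb R^d$, for $b\le k$ and $i\le t$. Assign each owner to a slot $(b,i)$, with at most $m$ owners per slot. Owners in slot $(b,i)$ hold the unit vector in the direction of $c_b+s\xi_{b,i}$. The slots with first index $b$ form group $b$. Let $h$ be the published classifier.

**The test inputs.** Let $M$ be the matrix with rows $c_b$. Given $v\in[-1/r,1/r]^k$, draw a fresh standard Gaussian $x$ conditioned on $Mx=\sqrt d\,v$. Thus $x$ is the least-norm solution plus a standard Gaussian in $\ker M$. Write $x^+$ or $x^-$ when the coordinates of $v$ are drawn independently from $\nu_+$ or $\nu_-$. We abbreviate $h(x/\|x\|)$ to $h(x)$.

The least singular value of a $k\times d$ Gaussian matrix is below $\sqrt d-\sqrt k-u$ with probability at most $e^{-u^2/2}$ [23]. It is therefore at least $\sqrt d/4$ except with probability $e^{-d/32}$. On that event the least-norm solution has norm at most $2\sqrt d/r$. The same holds after deleting a row of $M$. In particular, $\|x\|\le3\sqrt d$ except with probability $e^{-\Omega(d)}$.

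**Lemma 4.** *Fix all groups other than $b$. If a unit vector $U$ is computed from $h$ and independent randomness, then*
$$\Pr\big[|\langle U,c_b\rangle|\ge\sqrt d/4\big]\le d^{-4}.$$

*Proof.* Drop the index $b$. Let $U^{(i)}$ be the result when the vector in slot $i$ is replaced by a fixed unit vector. For fixed inputs and any event $S$, group privacy gives
$$\Pr[U\in S]\le e^{R/100}\Pr[U^{(i)}\in S]+d^{-5}.\tag{7}$$
Here we used $m\varepsilon\le R/100$ and $\delta e^{m\varepsilon}/\varepsilon\le\delta^{0.99}/\varepsilon\le d^{-5}$.

In part 1, $U^{(1)}$ is independent of $c$. Applying (7) for each $c$ bounds the probability by $2e^{R/100-d/32}+d^{-5}\le d^{-4}$.

In part 2, $U^{(i)}$ is independent of $\xi_i$. Applying (7) in the same way gives
$$\Pr\big[|\langle U,\xi_i\rangle|>2\sqrt R\big]\le2e^{-1.99R}+d^{-5}\le2d^{-5}.$$
Put $\Gamma=c-s^{-1}\sum_i\xi_i$. This Gaussian vector is uncorrelated with every $c+s\xi_i$, so it is independent of $U$. Thus $\langle U,\Gamma\rangle$ is a centered Gaussian with standard deviation $\sqrt{1+t/s^2}\le2t/s$.

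Since $t\le\sqrt d$, except with probability $2e^{-2R}+2td^{-5}\le d^{-4}$ we obtain
$$|\langle U,c\rangle|\le|\langle U,\Gamma\rangle|+\frac1s\sum_i|\langle U,\xi_i\rangle|\le\frac{6t\sqrt R}s<\frac{\sqrt d}4.\qquad∎$$

The next lemma shows that the information released about the separate groups cannot be combined into a prediction.

**Lemma 5.** $|\mathbb Eh(x^+)-\mathbb Eh(x^-)|=O(d^{-1/2}\log^{5/2}d)$.

*Proof.* Change the laws of $v_1,\dots,v_k$ from $\nu_+$ to $\nu_-$ one at a time. Consider step $b$, and condition on the vectors and values of all other groups.

Let $x_0$ be the least-norm solution of the other $k-1$ equations, and let $W$ be their kernel. Then $\dim W\ge3d/4$. At a cost of $e^{-\Omega(d)}$, assume $\|x_0\|\le2\sqrt d/r$. Write $c=c_b$, let $c_W$ be its projection on $W$, and put $\hat c=c_W/\|c_W\|$.

Given $c$ and $v_b$, the vector $x-x_0$ is a standard Gaussian in $W$ conditioned on
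$$\langle\hat c,x-x_0\rangle=\zeta,\qquad\zeta=\frac{\sqrt d\,v_b-\langle c,x_0\rangle}{\|c_W\|}.$$
Let $f_c^\pm$ be the density of $\zeta$ when $v_b\sim\nu_\pm$, and let $\varphi$ be the standard normal density. Define
$$\chi_c(\omega)=\frac{f_c^+-f_c^-}{\varphi}\big(\langle\hat c,\omega\rangle\big).$$
The change at step $b$ is $\mathbb E[h(x_0+\omega)\chi_c(\omega)]$, where $\omega$ is a standard Gaussian in $W$ independent of $(c,h)$.

Call $c$ *good* if $\sqrt d/2\le\|c_W\|\le2\sqrt d$ and $|\langle c,x_0\rangle|\le\sqrt d$. This fails with probability at most $e^{-\Omega(d)}+2e^{-r^2/8}$. Since $\mathbb E_\omega|\chi_c|\le2$, the other values of $c$ contribute at most $d^{-2}$.

For good $c$, the densities $f_c^\pm$ are supported in $[-4,4]$ and bounded by $4/a$. Hence
$$\mathbb E_\omega\chi_c^2\le B:=\frac8{a\,\varphi(4)}=O(d\log^5d).$$

Because $\zeta$ is affine in $v_b$, Lemma 3 shows that the Hermite expansion of $(f_c^+-f_c^-)/\varphi$ has no terms of degree at most $r$. The orthonormal Hermite polynomials satisfy
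$$\mathbb E_\omega\big[H_l(\langle\hat c,\omega\rangle)H_{l'}(\langle\hat c',\omega\rangle)\big]=\mathbf 1_{l=l'}\langle\hat c,\hat c'\rangle^l.$$
By Cauchy–Schwarz, for good $c$ and $c'$,
$$|\mathbb E_\omega\chi_c\chi_{c'}|\le B\,|\langle\hat c,\hat c'\rangle|^r.\tag{8}$$

Now draw $c'$ from the conditional law of $c$ given $h$, independently of $c$ given $h$. Then $\hat c'$ is computed from $h$ and fresh randomness, so Lemma 4 applies to it. If $c$ is good and $|\langle\hat c,\hat c'\rangle|>1/2$, then $|\langle c,\hat c'\rangle|>\sqrt d/4$. This has probability at most $d^{-4}$.

Using $|h|=1$, Cauchy–Schwarz and (8),
$$
\begin{aligned}
\big(\mathbb E[h(x_0+\omega)\mathbf 1_{c\text{ good}}\,\chi_c(\omega)]\big)^2
&\le\mathbb E_{h,\omega}\big(\mathbb E[\mathbf 1_{c\text{ good}}\,\chi_c(\omega)\mid h,\omega]\big)^2\\
&=\mathbb E\big[\mathbf 1_{c,c'\text{ good}}\ \mathbb E_\omega\chi_c\chi_{c'}\big]\\
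&\le B(2^{-r}+d^{-4})\le2Bd^{-4}.
\end{aligned}
$$
Each step therefore changes the expectation by $O(d^{-3/2}\log^{5/2}d)$. There are $k\le d$ steps. ∎

*Proof of Theorem 4.* Give the normalized input $x^+$ the label $+1$, and consider one slot $(b,i)$. Except with probability $\theta+3d^{-8}$, all of the following hold:
$$v_b\ge a,\quad\|x^+\|\le3\sqrt d,\quad|\langle\xi_{b,i},x^+\rangle|\le4\sqrt{\log d}\,\|x^+\|,\quad\|c_b+s\xi_{b,i}\|\le2\sqrt d.$$
In that case $\langle c_b+s\xi_{b,i},x^+\rangle\ge a\sqrt d/2$. The normalized margin is at least $a/(12\sqrt d)\ge d^{-2}\ge\gamma$, so the owners in this slot do not fail.

In part 1 there are $k$ slots, so with probability at least $0.99$ no owner fails. In part 2, $A$ times the expected fraction of failing owners is at most $0.02$. Given the local classifiers, $x^+$ is independent of $h$. The assumed guarantee therefore yields $\Pr[h(x^+)=-1]\le0.27$ in both parts.

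The same argument with the label $-1$ gives $\Pr[h(x^-)=+1]\le0.27$. Thus $\mathbb Eh(x^+)-\mathbb Eh(x^-)\ge0.92$, which contradicts Lemma 5 for large $d$. ∎

## CLAIMS

Under the assumptions of Theorem 4, and up to factors polylogarithmic in $1/\gamma$:

1. A private $1/4$-consistent aggregate requires $dR/\varepsilon$ databases, and this many suffice in polynomial time with a linear output (Theorems 1, 2 and 4).
2. For each fixed $A\ge3$, a private $(A,1/4)$-accurate aggregate requires $d\sqrt{dR}/\varepsilon$ databases, and this many suffice (Theorems 3 and 4).
3. Privately finding, with probability $3/4$, a point within $\gamma/2$ of the convex hull of points in the unit ball requires $dR/\varepsilon$ points, and this many suffice in polynomial time. Theorems 1 and 2 supply such a point. Any such point defines a $1/4$-consistent aggregate, so Theorem 4 gives the lower bound.
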